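# Frozen Newton-like methods under generalized conditions: a weaker semi-local criterion, and when it is exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a new semi-local convergence criterion for frozen Newton-like methods in real Banach spaces, under the generalized Lipschitz conditions of Argyros and George. Differentiability is not assumed. The criterion holds whenever their criterion, suitably corrected, holds, and whenever the classical majorizing sequence converges. It can admit initial residuals that are larger by an arbitrarily large factor. When the bound on the linearization error is constant, a refined form is necessary and sufficient for convergence under all updating schedules, over the class of spaces with the 3.2 intersection property. This class contains $C(K)$ and $L^1$, and one problem in $\ell^1$ attains the a priori bounds at every step. For arbitrary nondecreasing bounds and arbitrary Banach spaces, an explicit criterion is optimal within the factor $1+2/(3m)$ over the schedules with no update before step $m$.

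*MSC:* 65J15, 47J25, 65H10, 46B20

*Keywords:* Banach space; frozen Newton-like method; semi-local convergence; nondifferentiable operator; intersection property of balls

## 1. Introduction

Throughout, $\mathcal X$ and $\mathcal Y$ are real Banach spaces, $\mathcal L(\mathcal X,\mathcal Y)$ is the space of bounded linear operators between them, and $\bar U(x,r)$ is the closed ball with center $x$ and radius $r$. Given a possibly nondifferentiable operator $F:\mathcal D\subseteq\mathcal X\to\mathcal Y$, we seek a solution $p$ of

$$F(x)=0. \tag{1.1}$$

A *schedule* is a nondecreasing sequence of integers $t_n$ with $0\le t_n\le n$. A schedule and a map $L:\mathcal D\to\mathcal L(\mathcal X,\mathcal Y)$ define the frozen Newton-like method

$$x_{n+1}=x_n-L(x_{t_n})^{-1}F(x_n),\qquad n=0,1,2,\dots \tag{1.2}$$

For $L=F'$, the choices $t_n=n$, $t_n=0$ and $t_n=m\lfloor n/m\rfloor$ give Newton's method, the modified Newton method and Traub's method.

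Arbitrary updating goes back to Bartle [2] and Dennis [3]. Argyros and George [1] studied (1.2) on a ball $\bar U(x_0,R)$ using a bound $\eta$ on the first step, a bound $\gamma(\cdot)$ on the variation of $L$, and a bound $\alpha(\cdot)$ on the linearization error. These are conditions (c1)–(c3) below. Their criterion [1, Theorem 2.3] asks for a radius $\hat r\le R$ such that

$$\alpha(\hat r)+\gamma(\hat r)<1,\qquad \Big(1+\frac{g(\eta)}{1-g(\hat r)}\Big)\eta=\hat r,\qquad\text{where } g(t)=\frac{\alpha(t)}{1-\gamma(t)}. \tag{1.3}$$

In [1] the numerator of $g(t)$ is $\alpha(\eta)$. This makes no difference for constant $\alpha$, but otherwise a correction is needed (Example 2.2). The method in [1] also reverts to an earlier operator if $L(x_{t_n})$ is singular. That situation never occurs in our theorems or counterexamples.

A finer test comes from the technique of majorizing sequences [3–6]. Under (c1)–(c3), for schedules bounded above by a schedule $\{\tau_n\}$, it asks that

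$$w_0=0,\qquad w_1=\eta,\qquad w_{n+1}=w_n+\frac{1}{1-\gamma(w_{\tau_n})}\int_{w_{n-1}}^{w_n}\alpha(t)\,dt \tag{1.4}$$

have positive denominators and stay in $[0,R]$. Both tests locate the iterates by adding the lengths of the steps. So do the Kantorovich-type theorems for nonsmooth inclusions in [7,8]. This loses much when the iterates oscillate.

We show instead that the iterates follow an auxiliary sequence which obeys the bounds of the modified Newton method. This gives the following results.

1. In every Banach space we obtain a criterion (Theorem 2.4) that is implied by (1.3) and by the test (1.4) (Proposition 2.6). The gain in the admissible $\eta$ is unbounded, even for constant $\alpha$ and $\gamma$ (Example 4.1).
2. Let $\alpha$ be constant, as the proof in [1] implicitly requires, and let $\gamma$ be arbitrary. Over the class of spaces with the 3.2 intersection property, a refined form of the criterion is necessary and sufficient for convergence under all schedules. Its a priori bounds are attained simultaneously (Theorem 3.1).
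3. For arbitrary $\alpha$, $\gamma$ and $\mathcal X$, the explicit criterion (2.15) determines the largest admissible $\eta$ within the factor $5/3$. For the schedules with no update before step $m$, the factor is $1+2/(3m)$ (Theorem 3.2).

Optimality always refers to the information in (c1)–(c3). Additional smoothness of $F$ can give more.

Section 2 contains the convergence analysis and Section 3 the optimality results. Examples follow in Section 4, and Section 5 concludes.

## 2. Semi-local convergence analysis

Let $\eta,R>0$, and let $\alpha,\gamma:[0,R]\to[0,\infty)$ be nondecreasing. We use five conditions $(\mathcal C)$. The first three concern the operators.

**(c1)** $\bar U(x_0,R)\subseteq\mathcal D$, $L(x_0)^{-1}\in\mathcal L(\mathcal Y,\mathcal X)$ and $\|L(x_0)^{-1}F(x_0)\|\le\eta$.

**(c2)** For $u\in\bar U(x_0,R)$,
$$\|L(x_0)^{-1}(L(u)-L(x_0))\|\le\gamma(\|u-x_0\|).$$

**(c3)** For $r\le R$ and $u,v,z\in\bar U(x_0,r)$,
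$$\|L(x_0)^{-1}(F(v)-F(z)-L(u)(v-z))\|\le\alpha(r)\|v-z\|.$$

Apply (c3) to points $v,z$ near $x_0$, once with $u$ and once with $x_0$ in place of $u$. This bounds the left side of (c2) by $\alpha(0+)+\alpha(\|u-x_0\|)$. Also, (c3) is vacuous for $r=0$. After decreasing $\gamma$ if necessary, we therefore assume throughout that

$$\gamma(0)=0,\qquad \alpha(0)=\alpha(0+),\qquad \gamma(r)\le\alpha(0)+\alpha(r). \tag{2.1}$$

**(c4)** The function $f(t)=\eta-t+\int_0^t\alpha$ has a zero in $[0,R]$. Its smallest zero is denoted by $s^*$.

The function $f$ is convex. Moreover, $\alpha(t)<1$ for $t<s^*$, since otherwise $f$ would be positive and nondecreasing from $t$ on. We write $\phi(t)=t+f(t)$.

Fix a schedule $\{\tau_n\}$ and a parameter $\theta\in\{0,1\}$. Starting from $s_0=r_0=0$, put

$$\begin{gathered}\rho_n=\max_{j\le\tau_n}r_j,\qquad \gamma_n=\gamma(\rho_n),\\ \alpha_n(t)=\min\{\alpha(\max\{t,\rho_n\}),\ \alpha(t)+\gamma_n\},\qquad q_n(t)=\frac\theta2\big(\gamma_n+\alpha(t)-\alpha_n(t)\big).\end{gathered} \tag{2.2}$$

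As long as $r_n\le R$ and $\gamma_n<1$, define $s_{n+1}\in[s_n,s^*]$ and $r_{n+1}$ by

$$s_{n+1}=s_n+f(s_n)+\int_{s_n}^{s_{n+1}}q_n, \tag{2.3}$$

$$r_{n+1}=s_n+\frac{f(s_n)+I_n}{1-\gamma_n},\qquad\text{where } I_n=\int_{s_n}^{r_n}\alpha_n. \tag{2.4}$$

We abbreviate $\sigma_n=s_{n+1}-s_n$ and $a_n=r_n-s_n$. To see that the definition makes sense, note that (2.1) and (2.2) give $0\le\alpha_n-\alpha\le\gamma_n\le\alpha+\alpha_n$. Hence

$$0\le q_n\le\min\{\gamma_n/2,\ \alpha\}. \tag{2.5}$$

Equation (2.3) is equivalent to

$$f(s_{n+1})=\int_{s_n}^{s_{n+1}}(\alpha-q_n). \tag{2.6}$$

As $s_{n+1}$ runs through $[s_n,s^*]$, the left side decreases strictly to $0$ and the right side is nondecreasing from $0$. So there is exactly one solution. From (2.3) and (2.4),

$$(1-\gamma_n)a_{n+1}=I_n+\int_{s_n}^{s_{n+1}}(\gamma_n-q_n), \tag{2.7}$$

and therefore $a_n\ge0$. If the recursion never stops, then $f(s_n)\le\sigma_n\to0$, so $s_n\to s^*$.

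**(c5)** $r_n\le R$ and $\gamma_n<1$ for all $n$, and $a_n\to0$. We then put $r^*=\sup_n r_n$.

**Remark 2.1.**

(a) Conditions (c1)–(c3) are (a1)–(a3) of [1]. The radius $R$ may be any radius on which they hold, so restricted domains are covered.

(b) Condition (c4) is the classical criterion for the modified Newton method. The existence and uniqueness statements that follow from it are known [9–11]. The new content of Theorem 2.4 concerns the iterates (1.2).

(c) Condition (c5) replaces (1.3). Corollary 2.5 gives finite tests for it.

(d) The value $\theta=0$ is allowed in every Banach space. The value $\theta=1$ requires the *3.2 intersection property* [14,15]: any three closed balls that meet pairwise have a common point.

The spaces $C(K)$ and $L^1(\mu)$ have this property, and so does $\mathbb R^k$ with the maximum norm or the sum norm. Indeed, in $C(K)$ the function $\max_i(u_i-\lambda_i)$ is common to pairwise intersecting balls $\bar U(u_i,\lambda_i)$. In $L^1$, the pointwise median of the three centers lies metrically between any two of them, so it is outside at most one ball. Moving it towards the center of that ball until it enters gives a common point.

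**Example 2.2.** The numerator of $g$ in (1.3) cannot be replaced by $\alpha(\eta)$. Take $\mathcal D=[-3,3]$, $x_0=0$, $L\equiv1$, $\gamma\equiv0$, $\eta=1$ and

$$\alpha(t)=\max\Big\{\frac12,\frac{2t+1}{6}\Big\},\qquad F(x)=x-1-\int_0^{|x|}\alpha .$$

Then (c1)–(c3) hold. With the numerator $\alpha(\eta)$ we get $g\equiv1/2$ and $\hat r=2$, and $\alpha(2)+\gamma(2)=5/6<1$. However, $F<0$ on $[-3,1]$, and $F(1+s)=-(s^2-3s+3)/6<0$ for $s\ge0$. Thus (1.1) has no solution.

The case $\theta=1$ rests on the next lemma. It is related to Ky Fan's best approximation theorem [16], with compactness replaced by a descent argument of Caristi's type [17].

**Lemma 2.3.** *Let $\mathcal X$ have the 3.2 intersection property, let $C=\bar U(u_1,\lambda_1)\cap\bar U(u_2,\lambda_2)$ be nonempty, and let $\varepsilon\ge0$. Let $G:C\to\mathcal X$ be Lipschitz with a constant $k<1$, and suppose that*
$$\|G(z)-u_i\|\le\lambda_i+\varepsilon\qquad(z\in C,\ i=1,2).$$
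*Then $\|G(z)-z\|\le\varepsilon$ for some $z\in C$.*

**Proof.** If some $\lambda_i=0$, take $z=u_i$. Otherwise, suppose that $\delta(z):=\|G(z)-z\|>\varepsilon$ on $C$. For $z\in C$ put
$$h=h(z)=\min\{\lambda_1,\ \lambda_2,\ (\delta(z)-\varepsilon)/2\}>0 .$$
For each $i$, the balls $\bar U(z,h)$, $\bar U(G(z),\delta(z)-h)$ and $\bar U(u_i,\lambda_i-h)$ meet pairwise. For the last two this follows from $\lambda_i+\varepsilon\le\lambda_i+\delta(z)-2h$. Let $y_i$ be a common point, and put $z'=(y_1+y_2)/2$.

We have $\|y_1-u_1\|\le\lambda_1-h$ and $\|y_2-u_1\|\le\lambda_1+h$, and symmetrically for $u_2$. Hence $z'\in C$. Moreover, $\|z'-z\|\le h$ and $\|z'-G(z)\|\le\delta(z)-h$, so
$$\delta(z')\le\delta(z)-(1-k)h(z).$$
Along the orbit of $z\mapsto z'$ the values of $h$ are therefore summable. The orbit is thus a Cauchy sequence in $C$, and by continuity $h$ vanishes at its limit. This is a contradiction. □

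We can now state the main convergence result.

**Theorem 2.4.** *Suppose that the conditions $(\mathcal C)$ hold, where either $\theta=0$, or $\theta=1$ and $\mathcal X$ has the 3.2 intersection property. Then for every schedule with $t_n\le\tau_n$, the sequence (1.2) is well defined, remains in $\bar U(x_0,r^*)$ and converges to a solution $p\in\bar U(x_0,s^*)$ of (1.1). For all $n\ge0$,*

$$\|x_n-x_0\|\le r_n,\qquad \|x_{n+1}-x_n\|\le r_{n+1}+r_n-2s_n,\qquad \|x_n-p\|\le s^*+r_n-2s_n. \tag{2.8}$$

*Moreover,*

$$\|x_{n+1}-p\|\le\frac{\alpha(r^*)}{1-\gamma_n}\|x_n-p\|,\qquad \|x_{n+2}-x_{n+1}\|\le\frac{\alpha(r^*)}{1-\gamma_{n+1}}\|x_{n+1}-x_n\|. \tag{2.9}$$

*The solution is unique in $\bar U(x_0,r)$ for $r=s^*$, and for every $r\le R$ with $f(r)<0$.*

**Proof.** After a translation and multiplication by $L(x_0)^{-1}$, we may assume that $x_0=0$, $\mathcal Y=\mathcal X$ and $L(0)=I$. Put $G=I-F$. By (c3) with $u=0$, the map $G$ is Lipschitz on $\bar U(0,t)$ with constant $\alpha(t)$.

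We use a standard estimate [10]. Suppose that $T$ is Lipschitz on each $\bar U(0,t)$, $t\le R$, with a nondecreasing constant $\ell(t)$. Then

$$\|z\|\le s,\quad\|v-z\|\le t-s\quad\Longrightarrow\quad\|T(v)-T(z)\|\le\int_s^t\ell . \tag{2.10}$$

Indeed, dividing the segment $[z,v]$ into equal parts bounds the left side by upper Riemann sums of the integral.

We construct by induction points $z_n$ with $\|z_{n+1}-z_n\|\le\sigma_n$ and

$$\|z_n\|\le s_n,\qquad\|G(z_n)-z_n\|\le f(s_n),\qquad\|x_n-z_n\|\le a_n. \tag{2.11}$$

The first two inequalities describe sets of the kind used in [12,13]. Here they are imposed on $z_n$ instead of $x_n$.

Take $z_0=0$, and assume (2.11) up to the index $n$. Then $\|x_j\|\le r_j$ for $j\le n$, so $\|x_{t_n}\|\le\rho_n$. Put $K_n=I-L(x_{t_n})$ and $H_n=G-K_n$. By (c2), $\|K_n\|\le\gamma_n<1$. Hence $L(x_{t_n})$ is invertible and $x_{n+1}$ is defined. By (c3) and the bounds on $G$ and $K_n$, the map $H_n$ is Lipschitz on $\bar U(0,t)$ with constant $\alpha_n(t)$.

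Method (1.2) reads $x_{n+1}=H_n(x_n)+K_nx_{n+1}$. Hence for every $z\in\bar U(0,R)$,

$$x_{n+1}-G(z)=H_n(x_n)-H_n(z)+K_n(x_{n+1}-z). \tag{2.12}$$

By (2.10), $\|H_n(x_n)-H_n(z_n)\|\le I_n$. Taking $z=z_n$ in (2.12) gives $\|x_{n+1}-z_n\|\le f(s_n)+I_n+\gamma_n\|x_{n+1}-z_n\|$, that is,

$$\|x_{n+1}-z_n\|\le r_{n+1}-s_n=\sigma_n+a_{n+1}. \tag{2.13}$$

*Case $\theta=0$.* Put $z_{n+1}=G(z_n)$. Then $\|z_{n+1}-z_n\|\le f(s_n)=\sigma_n$. By (2.10) and (2.6), $\|G(z_{n+1})-z_{n+1}\|\le f(s_{n+1})$. By (2.12), (2.13) and (2.7),
$$\|x_{n+1}-z_{n+1}\|\le I_n+\gamma_n(\sigma_n+a_{n+1})=a_{n+1}.$$

*Case $\theta=1$.* By (2.13), the set $C=\bar U(z_n,\sigma_n)\cap\bar U(x_{n+1},a_{n+1})$ is nonempty. It lies in $\bar U(0,s_{n+1})$. For $z\in C$, estimate (2.10) gives
$$\|G(z)-z_n\|\le f(s_n)+\int_{s_n}^{s_{n+1}}\alpha=\sigma_n+f(s_{n+1}).$$
Similarly, (2.12) gives
$$\|G(z)-x_{n+1}\|\le I_n+\int_{s_n}^{s_{n+1}}\alpha_n+\gamma_na_{n+1}=a_{n+1}+f(s_{n+1}).$$
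The last equality is the sum of (2.6) and (2.7), because $\alpha+\gamma_n-2q_n=\alpha_n$.

We check that $G$ has a Lipschitz constant less than $1$ on $C$. This is clear if $\sigma_n=0$ or $s_{n+1}<s^*$. If $s_n<s_{n+1}=s^*$, then (2.5) and (2.6) give $\alpha=q_n\le1/2$ almost everywhere on $(s_n,s^*)$. By monotonicity of $\alpha$ and continuity of $G$, the constant $1/2$ then works on $\bar U(0,s^*)$. Lemma 2.3 with $\varepsilon=f(s_{n+1})$ now supplies $z_{n+1}\in C$.

This completes the induction in both cases. The sequence $\{z_n\}$ converges to a point $p$ with $\|p-z_n\|\le s^*-s_n$, and $G(p)=p$ because $f(s_n)\to0$. The bounds (2.8) follow from (2.11) and (2.13). Since $a_n\to0$, we get $x_n\to p$. The bounds (2.9) follow from the identities
$$(I-K_n)(x_{n+1}-p)=H_n(x_n)-H_n(p),\qquad (I-K_{n+1})(x_{n+2}-x_{n+1})=H_n(x_{n+1})-H_n(x_n).$$

Finally, let $r$ be as in the statement, and let $p'=G(p')$ with $\|p'\|\le r$. Induction with (2.10) gives $\|G^n(0)\|\le\phi^n(0)$ and $\|p'-G^n(0)\|\le\phi^n(r)-\phi^n(0)$. By convexity $f<0$ on $(s^*,r]$, so both scalar sequences tend to $s^*$. Thus $p'=\lim G^n(0)$, and the same holds for $p$. □

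For $m\ge1$ put $\kappa_m=1+\dfrac{2}{3m}$.

**Corollary 2.5.** *Assume (c4). For either value of $\theta$, each of the following implies (c5) and $r^*\le r$.*

(i) *For some $k\ge0$ and $r\le R$, the terms $r_0,\dots,r_k$ are defined and at most $r$, and*
$$\alpha(r)+\gamma(r)<1,\qquad r_k+\frac{s^*-s_k}{1-\gamma(r)}\le r. \tag{2.14}$$

(ii) *We have $\tau_n=0$ for $n<m$ (no restriction if $m=1$), and*
$$r:=\kappa_ms^*\le R,\qquad\alpha(r)+\gamma(r)<1. \tag{2.15}$$

**Proof.** Write $b=\alpha(r)$ and $c=\gamma(r)$.

(i) As long as $r_0,\dots,r_n\le r$, equation (2.7) gives
$$a_{n+1}\le\frac b{1-c}\,a_n+\frac c{1-c}\,\sigma_n .$$
Since $b<1-c$, for $n\ge k$ it follows that $r_{n+1}\le s^*+a_k+\frac c{1-c}(s^*-s_k)$. By (2.14) this is at most $r$, so the induction continues. The displayed inequality and $\sigma_n\to0$ then give $a_n\to0$.

(ii) For $n\le m$ we have $r_n=s_n=\phi^n(0)$, and $s^*-s_m\le b^ms^*$. Hence
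$$r_m+\frac{s^*-s_m}{1-c}=s^*+\frac{c}{1-c}(s^*-s_m)\le(1+cb^{m-1})s^* .$$
For $m=1$, the inequalities $c\le2b$ and $b+c<1$ give $c<2/3$. For $m\ge2$,
$$cb^{m-1}\le(1-b)b^{m-1}\le\frac1m\Big(1-\frac1m\Big)^{m-1}\le\frac1{2m}.$$
So (i) applies with $k=m$. □

Next we compare the new criterion with the earlier ones.

**Proposition 2.6.** *Suppose that the sequence (1.4) has positive denominators and stays in $[0,R]$. Then (c4) and (c5) hold for either value of $\theta$, and $r_n\le w_n$ for all $n$. In particular, (1.3) implies (c4), (c5) and $r^*\le\hat r$.*

**Proof.** Put $d_n=w_{n+1}-w_n$ and $\bar\gamma_n=\gamma(w_{\tau_n})$. Summing (1.4) gives $w_{n+1}\ge\phi(w_n)$. Thus $f(\lim w_n)\le0$, and (c4) holds. If $d_1=0$, then $r_n=s_n=w_n=\eta$ for $n\ge1$, and we are done.

Otherwise all $d_n$ are positive. The ratios $d_{n+1}/d_n$ are nondecreasing by (1.4), and $d_n\to0$. Hence

$$\frac{\alpha(w_n)}{1-\bar\gamma_n}\le\frac{d_{n+1}}{d_n}<1. \tag{2.16}$$

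We claim that $r_n\le w_n$ and $f(s_n)\le(1-\bar\gamma_n)d_n$. Both hold for $n=0$. If they hold up to $n$, then $\gamma_n\le\bar\gamma_n$ and $I_n\le\alpha(w_n)a_n$. By (2.4) and (2.16), $r_{n+1}\le s_n+d_n+a_n\le w_{n+1}$. Also $\sigma_n\le f(s_n)/(1-\gamma_n)\le d_n$ and $s_n\le w_n$, so
$$f(s_{n+1})\le\int_{s_n}^{s_{n+1}}\alpha\le\int_{w_n}^{w_{n+1}}\alpha=(1-\bar\gamma_{n+1})d_{n+1}.$$
This proves the claim.

For $n\ge1$ we have $f(s_n)+I_n\le\alpha(w_n)(r_n-s_{n-1})$. By (2.4) and (2.16), $r_{n+1}-s_n\le(d_{n+1}/d_n)(r_n-s_{n-1})$. Therefore $a_{n+1}\le r_{n+1}-s_n\le\eta\,d_{n+1}/d_1\to0$, which gives (c5).

Under (1.3) we have $d_1\le g(\eta)\eta$, and $d_{n+1}\le g(\hat r)d_n$ as long as $w_{n+1}\le\hat r$. By induction, $w_n\le\hat r$ for all $n$. □

## 3. Optimality analysis

Fix $m\ge1$. In this section $\tau_n=0$ for $n<m$ and $\tau_n=n$ for $n\ge m$. The schedules with $t_n\le\tau_n$ are those with no update before step $m$. For $m=1$ they are all schedules.

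Data $(\eta,R,\alpha,\gamma)$ satisfying (2.1) are called *admissible* for a class of spaces if (1.2) is well defined and converges to a solution of (1.1) for every such schedule and every problem that satisfies (c1)–(c3) with $\mathcal X$ in the class.

Condition (c4) is necessary already for $\mathcal X=\mathbb R$. If it fails, take $\mathcal D=[-R,R]$, $x_0=0$, $L\equiv1$ and $F(x)=x-\phi(|x|)$. Then $F(x)\le-f(|x|)<0$ on $\mathcal D$.

For constant $\alpha<1$ and $\theta=1$ we have $s^*=\eta/(1-\alpha)$, and the recursion becomes

$$s_{n+1}=s_n+\frac{\eta-(1-\alpha)s_n}{1-\gamma_n/2},\qquad r_{n+1}=\frac{\eta+\alpha r_n-\gamma_ns_n}{1-\gamma_n}. \tag{3.1}$$

**Theorem 3.1.** *Let $\alpha$ be constant and $\theta=1$. The following are equivalent.*

(i) *The data are admissible for the class of spaces with the 3.2 intersection property.*

(ii) *Conditions (c4) and (c5) hold.*

(iii) *Condition (c4) holds, $r_n\le R$ for all $n$, and $\alpha+\sup_n\gamma_n<1$.*

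*If they hold, there are an affine operator $F$ on $\ell^1$, a map $L$ and a schedule $t_n\le\tau_n$ that satisfy (c1)–(c3) and give equality in all three bounds (2.8) for every $n$.*

**Proof.** Theorem 2.4 gives (ii)⇒(i). Each statement implies (c4), so we assume (c4). If $\alpha=0$, then $\gamma=0$ and all assertions hold, with $F(x)=x-\eta e_0$ for a unit vector $e_0$ and $L\equiv I$. So let $0<\alpha<1$.

Extend $\gamma$ beyond $R$ by the value $\gamma(R)$, so that (3.1) can be continued whenever $\gamma_n<1$. Put $c_n=\gamma_n/2\le\alpha$. Equations (2.3), (2.6) and (2.7) read

$$(1-c_n)\sigma_n=f(s_n),\qquad f(s_{n+1})=(\alpha-c_n)\sigma_n,\qquad(1-\gamma_n)a_{n+1}=\alpha a_n+c_n\sigma_n. \tag{3.2}$$

In Steps 1 and 2 we assume only that $\gamma_n<1$ for all $n$.

*Step 1: the shape of $\{r_n\}$.* Let $N$ be the first index with $r_{N+1}\le r_N$, and let $N=\infty$ if there is none. Since $r_{n+1}=\eta+\alpha r_n$ for $n<m$, we have $N\ge m$. Suppose that $n\ge N$ and $r_N\ge\dots\ge r_{n+1}$. Then $\gamma_{n+1}=\gamma_n=\gamma_N$, and (3.1) gives
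$$(1-\gamma_N)(r_{n+2}-r_{n+1})=\alpha(r_{n+1}-r_n)-\gamma_N\sigma_n\le0 .$$
Thus $r_n$ increases strictly up to the index $N$ and is nonincreasing afterwards. In particular, $\gamma_n=\gamma_N$ for $n\ge N$.

*Step 2: the extremal problem.* Label the unit vectors of $\ell^1$ as $e_n$ $(n\ge0)$ and $v_n$ $(0\le n\le N+1)$. If $N<\infty$, put $v_{n+1}=-v_n$ for $n\ge N+1$. Define linear operators $M$ and $K_n$, where $K_n=K_N$ for $n\ge N$, by requiring for all $n\ge0$ that

$$\begin{gathered}Me_n=c_ne_n+(\alpha-c_n)e_{n+1},\qquad Mv_n=c_nv_n+(\alpha-c_n)v_{n+1},\\ K_ne_n=c_n(e_n+v_{n+1}),\qquad K_nv_n=c_n(v_n-v_{n+1}),\qquad K_nv_{n+1}=\gamma_nv_{n+1}.\end{gathered}$$

Each $K_n$ vanishes on the unit vectors for which no value has been prescribed. The requirements are consistent: those on the vectors $v_j$ with $j>N$ all reduce to $Mv_{N+1}=(\gamma_N-\alpha)v_{N+1}$ and $K_Nv_{N+1}=\gamma_Nv_{N+1}$.

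The norm of an operator on $\ell^1$ is the supremum of the norms of its columns. Hence $\|M\|\le\alpha$ and $\|K_n\|\le\gamma_n$. Furthermore,

$$\begin{aligned}(M-K_n)e_n&=(\alpha-c_n)e_{n+1}-c_nv_{n+1},\\ (M-K_n)v_n&=\alpha v_{n+1},\\ (M-K_n)v_{n+1}&=(c_{n+1}-\gamma_n)v_{n+1}+(\alpha-c_{n+1})v_{n+2}.\end{aligned}$$

Since $0\le\gamma_n\le\gamma_{n+1}=2c_{n+1}$, we have $|c_{n+1}-\gamma_n|\le c_{n+1}$. Therefore $\|M-K_n\|\le\alpha$.

Put
$$G(x)=\eta e_0+Mx,\qquad z_n=\sum_{j<n}\sigma_je_j,\qquad x_n=z_n+a_nv_n .$$
The first two relations in (3.2) give $G(z_n)=z_n+f(s_n)e_n$ by induction. Using (3.2) again,

$$\begin{aligned}G(x_n)+K_n(x_{n+1}-x_n)&=G(z_n)+a_n(M-K_n)v_n+\sigma_nK_ne_n+a_{n+1}K_nv_{n+1}\\ &=z_n+\big(f(s_n)+c_n\sigma_n\big)e_n+\big(\alpha a_n+c_n\sigma_n+\gamma_na_{n+1}\big)v_{n+1}\\ &=x_{n+1}.\end{aligned} \tag{3.3}$$

We have $\|x_n\|=r_n$, so the points $x_n$ with $n\le N$ are distinct. Define $L(x_n)=I-K_n$ at these points and $L=I$ elsewhere. Let $F=I-G$, $\mathcal D=\bar U(0,R)$ and $t_n=\min\{\tau_n,N\}$.

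Conditions (c1)–(c3) hold, because $K_0=0$ and $\gamma_n\le\gamma(r_n)$ for $n\le N$. Also $K_{t_n}=K_n$. By (3.3), the points $x_n$ are therefore the iterates (1.2), up to and including the first one outside $\mathcal D$, if there is one. The zero of $F$ is $p=\sum_j\sigma_je_j$, and

$$\|x_n\|=r_n,\qquad\|x_{n+1}-x_n\|=\sigma_n+a_n+a_{n+1},\qquad\|x_n-p\|=s^*-s_n+a_n. \tag{3.4}$$

These are the right sides of (2.8), which proves the last assertion of the theorem.

*Step 3: (i)⇒(ii).* Suppose that (c5) fails. If all $\gamma_n<1$, use the problem of Step 2. By (3.4), either an iterate leaves $\mathcal D$ or the steps do not tend to zero. So (i) fails.

Otherwise let $k$ be the first index with $\gamma_k\ge1$. For $n<k$, (3.2) gives
$$f(s_{n+1})+(1-\gamma_n)a_{n+1}=\alpha(\sigma_n+a_n)\ge\alpha(f(s_n)+a_n).$$
Hence $f(s_k)+\alpha a_k>0$. Replace $\gamma$ by $\min\{\gamma,c\}$, where $\gamma_{k-1}<c<1$. The terms $s_n,r_n$ with $n\le k$ do not change, and
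$$r_{k+1}=s_k+\frac{f(s_k)+\alpha a_k}{1-c}>R$$
for $c$ close to $1$. Step 2 now gives a problem whose iterates leave $\mathcal D$. It satisfies (c2) for the original $\gamma$ as well.

*Step 4: (ii)⇔(iii).* Under (iii), the last relation in (3.2) gives $a_n\to0$, so (ii) holds.

Conversely, assume (ii), and suppose that $\alpha+\sup\gamma_n\ge1$. At the first index $k$ with $\gamma_k>0$ we have $f(s_k)=\alpha^k\eta>0$. By (3.2), $a_n>0$ for $n>k$, and $\liminf a_{n+1}/a_n\ge1$. On the other hand, $s^*-s_n\le\alpha^ns^*$. Hence $r_n=s_n+a_n>s^*$ for large $n$. As $r_n\to s^*$, the index $N$ is finite. But then $\alpha+\gamma_N\ge1$, and $a_{n+1}\ge a_n>0$ for all large $n$. This contradicts (c5). □

For continuous $\gamma$, statement (iii) amounts to $r^*\le R$ and $\alpha+\gamma(r^*)<1$. This has the form of (1.3), with $\hat r$ replaced by the smallest possible radius. By Step 1, $r^*$ is the last term before $\{r_n\}$ stops increasing, or its limit if it never stops.

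We now allow $\alpha$ to vary and drop the assumption on the space.

**Theorem 3.2.** *Let $\alpha$ and $\gamma$ be arbitrary nondecreasing functions satisfying (2.1). If $(\eta,R,\alpha,\gamma)$ is admissible for $\mathcal X=\mathbb R$, then (c4) holds and*
$$\alpha(r)+\gamma(r)<1\qquad\text{for all } r<s^*.$$
*In that case, for every $0<\eta'<\eta/\kappa_m$, the data $(\eta',R,\alpha,\gamma)$ satisfy (c4) and (2.15), and so are admissible for all Banach spaces.*

**Proof.** The necessity of (c4) was shown above. Suppose that $\alpha(r)+\gamma(r)\ge1$ for some $r<s^*$. By (2.1), $\alpha(r)\ge1/3$. Hence $\phi(t)<s^*$ for $t<s^*$, and $\phi^n(0)$ increases strictly to $s^*$. Choose $k\ge m$ with $u:=\phi^k(0)\ge r$, and put $b=\alpha(u)$. Then
$$\tfrac13\le b<1,\qquad 1-b\le\gamma(u)\le\alpha(0)+b .$$

On $\mathcal D=[-R,R]$, define a Lipschitz function $F$ by $F(0)=-\eta$ and, almost everywhere,
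$$F'(x)=1-\alpha(|x|)\quad(|x|<u),\qquad F'(x)=2b\quad(|x|>u).$$
Let $L(u)=b$, and $L=1$ elsewhere. The preceding inequalities give $|F'(x)-1|\le\alpha(|x|)$ and $|F'(x)-b|\le b$ almost everywhere, and $|L(u)-1|\le\gamma(u)$. So (c1)–(c3) hold with $x_0=0$.

Take $t_n=0$ for $n<k$ and $t_n=k$ for $n\ge k$. Since $F=-f$ on $[0,u]$, we get $x_k=u$ and $x_{k+1}=u+f(u)/b>u$. Either $x_{k+1}\notin\mathcal D$, or $F(x_{k+1})=f(u)$ and $x_{k+2}=u$, so that the method cycles. Both cases contradict admissibility.

Finally, let $\lambda=\eta'/\eta<1/\kappa_m$. Convexity of $t\mapsto\int_0^t\alpha$ gives
$$\eta'-\lambda s^*+\int_0^{\lambda s^*}\alpha\le\lambda f(s^*)=0 .$$
So the smallest zero $s'$ belonging to $\eta'$ exists and satisfies $\kappa_ms'\le\kappa_m\lambda s^*<s^*$. Thus (2.15) holds. □

## 4. Special cases and numerical examples

The first example measures the gain over (1.3) and (1.4). The second treats an integral equation with nonconstant $\alpha$. The third shows that the intersection property is needed for $\theta=1$.

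**Example 4.1.** Let $\alpha$ be constant, let $\gamma=c$ on $(0,R]$, and let $\tau_n=n$. Assume that $0<c\le2\alpha$ and $\alpha+c<1$. Put $g=\alpha/(1-c)$ and $\lambda=(2\alpha-c)/(2-c)$. The recursions are linear, and for $n\ge1$ they give

$$\begin{aligned}\theta=0:\qquad r_n&=\eta\Big(\frac{1-\alpha^n}{1-\alpha}+g^{n-1}-\alpha^{n-1}\Big),\\ \theta=1:\qquad r_n&=\eta\Big(\frac{1-\alpha\lambda^{n-1}}{1-\alpha}+\frac g{1+g}\big(g^{n-1}-\lambda^{n-1}\big)\Big).\end{aligned} \tag{4.1}$$

The following values of $R/\eta$ therefore ensure convergence for every schedule.

| Criterion | $R/\eta$ | For $\alpha=c=0.49$ (rounded up) |
|---|---|---|
| (1.3) or (1.4) | $\dfrac{1-c}{1-c-\alpha}$ | $25.5$ |
| Theorem 2.4, any Banach space | $\dfrac1{1-\alpha}+1$ | $2.97$ |
| Theorem 2.4, 3.2 intersection property | $\dfrac1{1-\alpha}+\dfrac12$ | $2.47$ |

Fix $\alpha\in[1/3,1)$ and let $c\uparrow1-\alpha$. The first value tends to infinity, while the other two do not change. By (4.1) and Theorem 3.1, the constant $1/2$ in the last row cannot be lowered.

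**Example 4.2.** Let $\chi$ be a Borel function with $0\le\chi(x)\le8|x|$, possibly with jumps, and put $\psi(x)=\int_0^x\chi$. Let $P(s,t)=\min\{s,t\}-st$ and $h\in C[0,1]$. On $C[0,1]$ consider

$$F(x)(s)=x(s)-h(s)-\int_0^1P(s,t)\psi(x(t))\,dt,$$
$$[L(u)v](s)=v(s)-\int_0^1P(s,t)\chi(u(t))v(t)\,dt .$$

Since $\max_s\int_0^1P(s,t)\,dt=1/8$, conditions (c1)–(c3) hold with $x_0=0$, $R=1$, $\eta=\|h\|$ and $\alpha(t)=\gamma(t)=t$. For $\eta\le1/2$ we have $s^*=1-\sqrt{1-2\eta}$.

Take $\eta=1/3$ and $\tau_n=n$. The sequence (1.4) has $w_2=5/12$, $w_3=79/168$ and $w_4>0.51$. This violates (2.16), so both earlier tests fail. With $\theta=0$ we have $s_2=7/18$ and $r_2=5/12$, and
$$r_2+\frac{s^*-s_2}{1-0.49}<0.483 .$$
Thus (2.14) holds with $k=2$ and $r=0.49$, and the method converges for every schedule.

If there is no update before step $3$, then $\eta=0.36$ is also covered. In this case $r_3=s_3=0.45022\ldots$ and $s^*=0.47084\ldots$, and (2.14) holds with $k=3$ and $r=0.495$. By Theorem 3.2, no $\eta>0.375$ is admissible for these $\alpha$ and $\gamma$, whatever the value of $m$.

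**Example 4.3.** In Example 4.1 take $\alpha=c=1/20$, $\eta=1$, $R=1.05271$ and $\theta=1$. Formula (4.1) gives $r_4<r_3$ and $r^*=r_3=1.0527026\ldots<R$. Hence (c4) and (c5) hold.

Let $\mathcal X=\mathbb R\times\mathbb R\times\mathbb C\times\mathbb R$, regarded as a real space with the norm $\|\xi\|=\sum_{j=0}^3|\xi_j|$. With $\omega=e^{i\pi/6}$, put

$$M\xi=\alpha\big(0,\xi_0,\xi_1,\operatorname{Re}(\bar\omega\xi_2)\big),\qquad K_1\xi=\alpha(0,0,\omega^2\xi_1,0),\qquad K_2\xi=\alpha\big(0,0,0,\operatorname{Re}(\omega\xi_2)\big).$$

Since $|1-\omega^2|=|\omega-\bar\omega|=1$, the operators $M$, $K_j$ and $M-K_j$ have norm at most $\alpha$. On $\mathcal D=\bar U(0,R)$ let $F(\xi)=\xi-(1,0,0,0)-M\xi$. Put $L(x_j)=I-K_j$ at the points
$$x_1=(1,0,0,0),\qquad x_2=(1,\alpha,\alpha^2\omega^2,0),$$
and $L=I$ elsewhere. Then (c1)–(c3) hold with $x_0=0$. For $t_n=n$, the method produces $x_1$, $x_2$ and
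$$x_3=(1,\alpha,\alpha^2,\sqrt3\,\alpha^3),\qquad\|x_3\|=1.0527165\ldots>R .$$
Thus Theorem 2.4 with $\theta=1$ does not extend to all Banach spaces.

## 5. Conclusion

We located the iterates of a frozen Newton-like method by comparing them with an auxiliary sequence, instead of adding the lengths of the steps. Under the operator conditions of [1], this gives a weaker convergence criterion in every real Banach space. For constant $\alpha$, the refined criterion and the bounds (2.8) are exact over the class of spaces with the 3.2 intersection property and the schedules with no update before a prescribed step $m$. For nonconstant $\alpha$, or over all Banach spaces, we have determined the largest admissible $\eta$ only within the factor $1+2/(3m)$. Its exact value in those cases is not settled here.
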